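\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite,hyperref,fullpage,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Stability and Single-Copy Gradient Estimation\\ for Over-Parameterized Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds suggest that a quantum neural network (QNN) with $K$ trainable gates can generalize from far fewer than $K$ examples. When the examples are unknown quantum states, however, measuring one gradient by the usual methods consumes about $K$ of them. Known general remedies with polylogarithmic cost measure many copies jointly, and joint measurements are necessary if every partial derivative must be accurate. We prove that they are unnecessary in the Euclidean norm. For any $K$ efficiently measurable observables on $N$ qubits, we estimate the expectation values to root-mean-square error $\varepsilon$ in polynomial time, measuring one copy at a time and using $\mathcal{O}(\varepsilon^{-6}\log^4(\min\{K,N\}/\varepsilon))$ copies. The algorithm protects each copy by a Hamiltonian built from very noisy earlier outcomes, and a uniform stability argument shows that the copy cannot overfit this noise. It follows that gradient descent on quantum data can be carried out without quantum memory, from a number of examples that stays bounded as $K\to\infty$. Without a limit on running time, we show that the optimal number of copies is $\Theta(\varepsilon^{-4})$.
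\end{abstract}

\section{Introduction}
Over-parameterized quantum neural networks (QNNs) have more trainable gates $K$ than training examples $m$. Parameter-counting bounds of order $\sqrt{K/m}$ \cite{caro} say nothing about them. Yang, Xie and Xu \cite{yang} addressed this regime through algorithmic stability. For step sizes of order $1/K$, their generalization bound depends on the number of iterations and on $m$, but not on $K$.

That analysis takes exact gradients as given, which is reasonable when the input states can be prepared again from classical data. With quantum data, each example is one specimen of an unknown state, and measuring it uses it up. The parameter-shift rule \cite{mitarai} then spends more than $K$ examples on the first gradient. So before asking whether a network with $K\gg m$ generalizes, one must ask whether its gradient can be measured at all.

Abbas et al.\ \cite{abbas} showed that measuring the gradient of a general QNN is as hard as shadow tomography. They also observed that a learner who measures one copy at a time needs polynomially many copies in $K$ to estimate every partial derivative. Recent algorithms reach $\mathrm{polylog}(K)$ copies by storing many copies and measuring them jointly \cite{jhl,gpstw,onemany}. These results suggest that gradients of large QNNs require quantum memory. The lower bound, however, concerns the worst coordinate, while the analysis of gradient descent uses the Euclidean norm.

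In this paper, we show that the exponential advantage of quantum memory disappears in the Euclidean norm, even for polynomial-time learners. Our results are the following.
\begin{itemize}
\item We give a polynomial-time single-copy algorithm that estimates $K$ arbitrary expectation values to root-mean-square error $\varepsilon$ from $\mathcal{O}(\varepsilon^{-6}\log^4(\min\{K,N\}/\varepsilon))$ copies of an $N$-qubit state (Theorem \ref{thm:main}). No locality, commutativity or rank condition is imposed. To our knowledge, earlier general single-copy bounds were linear in $\min\{K,N\}$, even with unlimited running time.
\item We introduce a way to increase the strength of a joint measurement while adding almost no bias (Lemma \ref{lem:refine}). It rests on a replace-one stability argument in which the $K$ observables take the place of the training examples.
\item We apply the algorithm to QNNs of any depth and width (Corollary \ref{cor:train}). Each example is measured once and discarded. Up to logarithmic factors, the gate count per example is that of one parameter-shift sweep.
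\item We determine the minimax mean squared error of single-copy learners to be $\Theta(m^{-1/2})$ (Theorem \ref{thm:rate}). Joint measurements achieve $\Theta(m^{-1})$, so quantum memory gives a quadratic advantage for this task.
\end{itemize}

\section{Related Work}
\textbf{Stability of QNNs.} Uniform stability was introduced in \cite{bousquet}, applied to stochastic gradient descent in \cite{hardt}, and brought to QNNs in \cite{yang}. There it replaces uniform convergence in order to remove the dependence on $K$. We make the same replacement inside the measurement, where it removes a linear dependence on the number of qubits.

\textbf{Gradient estimation and shadow tomography.} Shadow tomography \cite{aaronson18} asks for $K$ expectation values, each to accuracy $\varepsilon$. Single-copy learners need $\widetilde{\Omega}(\min\{K,2^N\})$ copies in the worst case \cite{cchl}, although structured observables can be much easier \cite{hkp}. King et al.\ \cite{kgkb} asked for protocols that are efficient in copies, time and memory together, and constructed them for families of Pauli observables. For general observables, the first dimension-free polylogarithmic bounds used collective measurements without efficient circuits \cite{jhl,gpstw}. The second of these papers also studies the average-case problem. A polynomial-time algorithm with $\mathcal{O}(\varepsilon^{-2}\log^5K)$ copies was then given in \cite{onemany}, improving on \cite{sinha}. The closest earlier single-copy result is Aaronson's learning theorem \cite{aaronson07}, which predicts most observables from a number of outcomes linear in $N$, by fitting a $2^N\times2^N$ density matrix.

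\begin{table}[H]
\centering\small
\caption{Estimating $K$ general observables on $N$ qubits at constant confidence. Constants are omitted, and $\Lambda=\log(2\min\{K,N\}/\varepsilon)$.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
 & Error & Copies & Copies measured jointly & Polynomial time\\
\midrule
Direct measurement & average & $\varepsilon^{-2}K$ & $1$ & yes\\
\cite{aaronson07} & average & $N\,\mathrm{poly}(1/\varepsilon)$ & $1$ & no\\
\cite{jhl} & worst & $\varepsilon^{-2}\log^2K$ & many & no\\
\cite{onemany} & worst & $\varepsilon^{-2}\log^5K$ & $\varepsilon^{-2}\log^4K$ & yes\\
\cite{onemany} & worst & $\varepsilon^{-2}\log^6K$ & $\varepsilon^{-2}\log^2K$ & yes\\
\midrule
Theorem \ref{thm:main} & average & $\varepsilon^{-6}\Lambda^4$ & $1$ & yes\\
Theorem \ref{thm:rate} & average & $\varepsilon^{-4}$ (optimal) & $1$ & no\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:compare} compares the stated guarantees. Those of \cite{jhl,onemany} hold in a stronger norm and have a better dependence on $\varepsilon$. Ours need no joint measurements and stay bounded as $K\to\infty$.

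\textbf{Origins of the techniques.} Coupling non-commuting observables to separate pointers at once is due to Arthurs and Kelly \cite{ak}. Related pointer constructions appear in \cite{jordan,huggins,sinha}. Protecting a state with a strong Hamiltonian is a form of the Zeno effect \cite{zeno}. Our outer loop is the Frank--Wolfe method \cite{fw}, used as in Blackwell approachability \cite{blackwell}. The upper bound in Theorem \ref{thm:rate} adapts the combination of minimax and the pretty good measurement from \cite{bk,mlw,jhl} to one copy. Its lower bound adapts the anticommutation argument behind the $\varepsilon^{-4}$ bound for Pauli observables in \cite{cgy}.

\section{Problem Setup}
\subsection{Quantum Neural Networks and Notations}
For $u,v\in\mathbb{R}^K$ we use the normalized inner product and norm
\[
\langle u,v\rangle=\frac1K\sum_{k=1}^Ku_kv_k,\qquad \rms{u}=\langle u,u\rangle^{1/2}=\frac{\|u\|_2}{\sqrt K}.
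\]
The vector $u_{-k}$ is $u$ without its $k$-th entry, and $e_k$ is the $k$-th basis vector. The symbol $\|\cdot\|$ denotes the spectral norm of an operator or the norm of a state vector. The notation $\widetilde{\mathcal{O}}$ hides logarithmic factors in $K$ and $1/\varepsilon$.

We consider an average of $W\geq1$ circuits on $N$ qubits,
\[
f_\theta(\rho)=\frac1W\sum_{i=1}^W\Tr\big(O\,U_i(\theta)\rho\,U_i(\theta)^\dagger\big),\qquad\theta\in\mathbb{R}^K,
\]
where $O$ is a Pauli string. Each $U_i$ consists of fixed gates and $K/W$ rotations $e^{-\mathrm{i}\theta_kP_k/2}$ with single-qubit Pauli generators $P_k$. Every parameter occurs in one gate. Let $K_g\geq N$ bound the total number of gates. The case $W=1$ is the model of \cite{yang}, and large $W$ describes a wide ensemble.

\subsection{Learning from Single Copies}
Let $A_1,\ldots,A_K$ be known Hermitian operators on $N$ qubits with $\|A_k\|\leq1$, and let $\rho$ be an unknown state. The goal is to estimate
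\[
a=\big(\Tr(A_1\rho),\ldots,\Tr(A_K\rho)\big).
\]
For $z\in\mathbb{R}^K$ we write $A(z)=\sum_kz_kA_k$.

\begin{definition}[Single-Copy Learner]
A single-copy learner receives copies of $\rho$ one after another. It applies to each a measurement with finitely many outcomes, which may depend on earlier outcomes and on internal randomness. It may use fresh ancillas, but keeps only classical information between copies.
\end{definition}

In supervised learning, an example consists of a label $y\in\{\pm1\}$ and one specimen of a state $\rho(x)$, where $(x,y)\sim\mathcal{D}$ and $x$ is hidden. The population risk is
\[
R_{\mathcal{D}}(\theta)=\E_{(x,y)\sim\mathcal{D}}\,\frac{1-yf_\theta(\rho(x))}{2}.
\]
It is the probability that one run of a uniformly chosen circuit returns the wrong label.

\subsection{Main Assumption}
\begin{assumption}[Circuit Access]\label{ass:circuit}
Each $A_k$ is a Hermitian unitary, given by a circuit of at most $S$ one- and two-qubit gates.
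\end{assumption}
\begin{remark}
Every efficiently implementable two-outcome measurement has this form once its ancillas are counted among the $N$ qubits. The assumption is needed only for running times. The bounds on the number of copies hold for all $\|A_k\|\leq1$.
\end{remark}

\section{Main Results}
We first describe the estimator, then apply it to training, and finally identify the optimal rate. All proofs are in Appendices \ref{ap:aux} and \ref{ap:proofs}.

\subsection{Stability-Based Estimation in Polynomial Time}
\begin{theorem}[Efficient Single-Copy Estimation]\label{thm:main}
Let $\varepsilon\in(0,1)$. There is a single-copy learner that, for every state $\rho$, returns $\hat a$ with $\E\rms{\hat a-a}^2\leq\varepsilon^2$ using
\begin{equation}\label{eq:m}
m_\varepsilon=\mathcal{O}\left(\frac{1}{\varepsilon^6}\log^4\frac{2\min\{K,N\}}{\varepsilon}\right)
\end{equation}
copies. Under Assumption \ref{ass:circuit}, it applies $\widetilde{\mathcal{O}}(K^2S)$ gates per copy, and its classical running time is polynomial in $K$, $N$, $S$ and $1/\varepsilon$.
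\end{theorem}

\begin{remark}
By Markov's inequality, with probability at least $0.99$ all but a fraction $\beta$ of the estimates are accurate to $10\varepsilon/\sqrt\beta$. By \cite{cchl}, no single-copy learner with this many copies can make all of them accurate. Methods that record one bit per copy, such as parameter shift and simultaneous perturbation, need $\Omega(K)$ copies even for constant average error, because $a$ can be any point of $\{\pm1\}^K$.
\end{remark}

The learner uses only one kind of measurement.

\begin{definition}[Probe and Sampler]\label{def:probe}
The \emph{probe} $\mathcal{P}(h,\mu)$ with \emph{field} $h\in\mathbb{R}^K$ and \emph{strength} $\mu\in(0,1]$ acts on one copy of $\rho$. It prepares $K$ pointer qubits in the state $|+\rangle$ and applies $e^{-\mathrm{i}H}$, where
\[
H=\sum_{k=1}^K\Big(h_kI+\frac\mu2Z_k\Big)\otimes A_k .
\]
It then measures the Pauli operator $Y_k$ on each pointer and outputs the outcomes divided by $\mu$, a vector $\xi\in\{\pm1/\mu\}^K$.

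A \emph{sampler} of strength $\mu$ is a finite probabilistic mixture $Q$ of probes of that strength. We write $\mean(Q)$ for the expectation of its output.
\end{definition}

A weak probe with zero field is nearly unbiased, but its coordinates have variance about $1/\mu^2$. A strong probe has small variance, but its pointers can disturb the state until the output is unrelated to $a$. The field limits this disturbance. To see how, define the \emph{response}
\begin{equation}\label{eq:phi}
\phi_k(z)=\int_0^1\Tr\big(A_k\,e^{-\mathrm{i}tA(z)}\rho\,e^{\mathrm{i}tA(z)}\big)\,dt\in[-1,1].
\end{equation}

\begin{lemma}[Conservation and Uniform Stability]\label{lem:stable}
For all $z\in\mathbb{R}^K$, $\delta\in\mathbb{R}$ and $k$,
\[
\text{(a)}\quad\langle z,\phi(z)-a\rangle=0,\qquad\qquad\text{(b)}\quad|\phi_k(z+\delta e_k)-\phi_k(z)|\leq|\delta|.
\]
\end{lemma}

\begin{remark}
The mean of a probe is close to an average of $\phi$ around its field. Part (a) therefore suggests that a probe has no bias along its own field, so that a mixture of well-chosen probes has almost no bias at all.

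The difficulty is that the useful fields depend on $\rho$. We can only estimate them, and the noise in these estimates is usually far larger than the signal. The response could satisfy (a) by correlating with that noise, which is overfitting. Part (b) prevents it, in the same way that uniform stability bounds a generalization gap. The stability constant in (b) does not depend on $z$ because the evolution is unitary.
\end{remark}

\begin{definition}[Refinement]\label{def:refine}
Let $0<\nu\leq\mu\leq\gamma\leq1$, and let $Q$ be a sampler of strength $\nu$. Set
\[
B=\lceil25/\gamma^2\rceil,\qquad n=\lceil4/\gamma\rceil,\qquad\tau=\mu\nu\sqrt B/2,\qquad P_1=\mathcal{P}(0,\mu).
\]
For $t=1,\ldots,n$, run $Q$ on $B$ fresh copies and $P_t$ on $B$ further copies, all independently. Let $\hat d_t$ be the average output of $Q$ minus the average output of $P_t$, and form the mixture
\[
P_{t+1}=\frac{t-1}{t+1}\,P_t+\frac{2}{t+1}\,\mathcal{P}(\tau\hat d_t,\mu).
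\]
Return the sampler $\mathrm{Refine}_\gamma(Q,\mu)=\sum_{t=1}^n\frac{2t}{n(n+1)}P_t$, which has strength $\mu$.
\end{definition}

\begin{lemma}[Refinement Adds Little Bias]\label{lem:refine}
Suppose in Definition \ref{def:refine} that $\mu\leq2\nu$ or $\nu^2\geq N/K$. Then $Q'=\mathrm{Refine}_\gamma(Q,\mu)$ is obtained from $\mathcal{O}(\gamma^{-3})$ copies and satisfies
\[
\E\rms{\mean(Q')-a}^2\leq\rms{\mean(Q)-a}^2+8\gamma .
\]
\end{lemma}

\begin{remark}
The coefficient of the old bias is exactly one. A larger constant, compounded over $\log K$ doublings, would cost a power of $K$. The learner of Theorem \ref{thm:main} starts from a very weak probe and doubles the strength repeatedly, relying on stability. If the strength reaches $\sqrt{N/K}$, uniform convergence over all $N$-qubit states takes over, and one more refinement reaches the final strength. This is why \eqref{eq:m} depends on $\min\{K,N\}$.
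\end{remark}

\subsection{Training Over-Parameterized Networks on Quantum Data}
Let $\kappa=K/(2W^2)$. For $W=1$, this is the smoothness constant of \cite{yang} for our loss.

\begin{corollary}[Training without Quantum Memory]\label{cor:train}
Let $m_\varepsilon$ be as in \eqref{eq:m}.
\begin{enumerate}
\item[(a)] For every $\theta$, a single-copy learner can use $m_\varepsilon$ copies of $\rho$ to return $\hat v$ with $\E\|\hat v-\nabla_\theta f_\theta(\rho)\|_2^2\leq\varepsilon^2K/W^2$. It can likewise use $m_\varepsilon$ examples from $\mathcal{D}$ to return $\hat v$ with $\E\|\hat v-\nabla R_{\mathcal{D}}(\theta)\|_2^2\leq\varepsilon^2\kappa/2$. Each copy or example requires $\widetilde{\mathcal{O}}(KK_g)$ gates.
\item[(b)] Let $\theta_{t+1}=\theta_t-\eta\hat v_t$ with $0<\eta\leq1/\kappa$, where $\hat v_t$ estimates $\nabla R_{\mathcal{D}}(\theta_t)$ from $m_\varepsilon$ fresh examples. Let $\theta_t^*$ be exact gradient descent on $R_{\mathcal{D}}$ with the same step size and initial point. Then
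\begin{gather*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla R_{\mathcal{D}}(\theta_t)\|_2^2\leq\frac{2}{\eta T}+\frac{\varepsilon^2\kappa}{2},\\
\E\rms{\theta_T-\theta_T^*}\leq\frac{\varepsilon W}{K}(1+\eta\kappa)^T,\qquad
\E|R_{\mathcal{D}}(\theta_T)-R_{\mathcal{D}}(\theta_T^*)|\leq\frac\varepsilon2(1+\eta\kappa)^T .
\end{gather*}
\end{enumerate}
\end{corollary}

\begin{remark}
The factor $(1+\eta\kappa)^T$ is the one in the constant-step bound of \cite{yang}. Here it accompanies a procedure that consumes $Tm_\varepsilon$ examples in total, however large $K$ is.

A wide ensemble shows what is gained. Running one of its $W$ circuits uses up the example, and the circuits may be mutually incompatible. Even so, for fixed $T$, $\varepsilon$ and $K/W$, the whole parameter vector follows gradient descent using $\mathrm{polylog}(W)$ examples.

The error in (a) is measured against the worst-case gradient norm $\sqrt K/W$. The corollary therefore does not help on a barren plateau, and it makes no claim of global optimality.
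\end{remark}

\subsection{Towards Optimal Sample Complexity}
\begin{theorem}[Minimax Rate of Single-Copy Learners]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] For every list $A_1,\ldots,A_K$ and every $\lambda>0$, there is a measurement of one copy whose output $\zeta\in\mathbb{R}^K$ satisfies, for all $\rho$,
\[
\rms{\zeta}\leq\lambda,\qquad\rms{\E\zeta-a}\leq\frac{1}{2\lambda}.
\]
With $\lambda^2=\sqrt m/2$, the average $\hat a$ of $m$ outputs satisfies $\E\rms{\hat a-a}^2\leq1/\sqrt m$.
\item[(b)] If $K,N\geq\lceil2\sqrt m\rceil$, there is a list of $K$ Pauli strings for which every single-copy learner with $m$ copies has
\[
\sup_\rho\E\rms{\hat a-a}^2\geq\frac{1}{96\sqrt m}.
\]
For this list, $a$ is the gradient of a QNN on $N+1$ qubits.
\end{enumerate}
\end{theorem}

\begin{remark}
With collective measurements the minimax rate is $\Theta(1/m)$, by the factor-two theorem of \cite{mlw} and a minimax argument; see \cite{jhl,gpstw}. Quantum memory thus reduces the number of copies from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. The measurement in (a) comes from an existence proof, and we do not know how to implement it efficiently. Theorem \ref{thm:main} falls short of this rate by a factor $\varepsilon^{-2}$ and by the logarithmic factor in \eqref{eq:m}.
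\end{remark}

\section{Conclusion}
We have shown that the gradient of a general QNN on unknown quantum data can be estimated in polynomial time, to small root-mean-square error, from polylogarithmically many copies measured one at a time. The proof combines conservation of energy with the uniform stability of unitary evolution. The optimal single-copy sample complexity is $\Theta(\varepsilon^{-4})$, with no dependence on the number of gates or qubits. Whether a polynomial-time learner can attain it remains open. Our probes also assume noiseless circuits with $K$ ancillas, and it would be useful to know how far these requirements can be relaxed.

\begin{thebibliography}{99}\small
\bibitem{caro} M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio, and P. J. Coles. Generalization in quantum machine learning from few training data. \emph{Nature Communications}, 13:4919, 2022.
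\bibitem{yang} J. Yang, W. Xie, and X. Xu. Stability and generalization of quantum neural networks. arXiv:2501.12737, 2025.
\bibitem{mitarai} K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii. Quantum circuit learning. \emph{Physical Review A}, 98:032309, 2018.
\bibitem{abbas} A. Abbas, R. King, H.-Y. Huang, W. J. Huggins, R. Movassagh, D. Gilboa, and J. R. McClean. On quantum backpropagation, information reuse, and cheating measurement collapse. \emph{NeurIPS}, 2023.
\bibitem{jhl} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{gpstw} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{onemany} The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995, 2026.
\bibitem{bousquet} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
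\bibitem{hardt} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{aaronson18} S. Aaronson. Shadow tomography of quantum states. \emph{STOC}, 2018.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16:1050--1057, 2020.
\bibitem{kgkb} R. King, D. Gosset, R. Kothari, and R. Babbush. Triply efficient shadow tomography. \emph{SODA}, 2025.
\bibitem{sinha} P. Sinha. Dimension independent and computationally efficient shadow tomography. \emph{STOC}, 2025.
\bibitem{aaronson07} S. Aaronson. The learnability of quantum states. \emph{Proceedings of the Royal Society A}, 463:3089--3114, 2007.
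\bibitem{ak} E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. \emph{Bell System Technical Journal}, 44:725--729, 1965.
\bibitem{jordan} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 95:050501, 2005.
\bibitem{huggins} W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe, and R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. \emph{Physical Review Letters}, 129:240501, 2022.
\bibitem{zeno} P. Facchi and S. Pascazio. Quantum Zeno subspaces. \emph{Physical Review Letters}, 89:080401, 2002.
\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.
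\bibitem{bk} H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, 43:2097--2106, 2002.
\bibitem{mlw} H. K. Mishra, L. Lami, and M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
\bibitem{cgy} S. Chen, W. Gong, and Q. Ye. Optimal tradeoffs for estimating Pauli observables. \emph{FOCS}, 2024.
\bibitem{berry} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, and R. D. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. \emph{Physical Review Letters}, 114:090502, 2015.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.
\end{thebibliography}

\newpage
\appendix
\section{Notations}
\begin{table}[H]
\centering
\caption{Symbols used in the proofs.}
\begin{tabular}{l|l}
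\toprule
Symbol & Meaning\\
\midrule
$K$, $N$, $m$ & numbers of observables, qubits and copies\\
$a$, $A(z)$ & the vector $(\Tr(A_k\rho))_k$ and the operator $\sum_kz_kA_k$\\
$\langle\cdot,\cdot\rangle$, $\rms{\cdot}$ & normalized inner product and norm on $\mathbb{R}^K$\\
$\mathcal{P}(h,\mu)$ & probe with field $h$ and strength $\mu$\\
$\phi$ & response defined in \eqref{eq:phi}\\
$g$ & uniformly random vector in $\{\pm1\}^K$\\
$\gamma$, $B$, $n$, $\tau$ & tolerance, batch size, number of rounds and field scale of a refinement\\
\bottomrule
\end{tabular}
\end{table}

\section{Auxiliary Lemmas}\label{ap:aux}
We use two published results and one standard fact about Gibbs states.

\begin{lemma}[Hamiltonian Simulation; see \cite{berry}]\label{lem:sim}
Let $H=\sum_{l=1}^L\alpha_lV_l$ be Hermitian, with real $\alpha_l$, unitary $V_l$ and $\sum_l|\alpha_l|\leq\alpha$, where $\alpha\geq2$. Then $e^{-\mathrm{i}H}$ can be implemented to error $\delta\in(0,1)$ in diamond norm with $\mathcal{O}(\alpha\log(\alpha/\delta))$ controlled uses of $\sum_l|l\rangle\langle l|\otimes V_l$ and its inverse. Each use requires $\mathcal{O}(L)$ further gates, up to logarithmic factors.
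\end{lemma}

\begin{lemma}[Minimax; see \cite{sion}]\label{lem:minimax}
Let $\mathcal{J}$ be a convex subset and $\mathcal{T}$ a compact convex subset of finite-dimensional real vector spaces. If $\Phi$ is affine in each argument, then $\inf_{\mathcal{J}}\max_{\mathcal{T}}\Phi=\max_{\mathcal{T}}\inf_{\mathcal{J}}\Phi$.
\end{lemma}

\begin{lemma}[Gibbs States]\label{lem:gibbs}
For $\beta>0$, let $\sigma_w=e^{\beta A(w)}/\Tr\,e^{\beta A(w)}$ and $G_k(w)=\Tr(A_k\sigma_w)$. Then $G_k$ is $\beta$-Lipschitz in $w_k$, and every state $\sigma$ satisfies
\[
\frac1K\Tr(A(w)\sigma)\leq\langle w,G(w)\rangle+\frac{N}{K\beta}.
\]
\end{lemma}
\begin{proof}
Duhamel's formula gives
\[
\frac{\partial G_k}{\partial w_k}=\beta\Big(\int_0^1\Tr(\sigma_w^sA_k\sigma_w^{1-s}A_k)\,ds-G_k(w)^2\Big).
\]
Both terms in the bracket lie in $[0,1]$, the first by H\"older's inequality. This proves the Lipschitz bound. Next,
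\[
\beta\lambda_{\max}(A(w))\leq\ln\Tr\,e^{\beta A(w)}=\beta\Tr(A(w)\sigma_w)-\Tr(\sigma_w\ln\sigma_w).
\]
The entropy term is at most $N\ln2\leq N$. Divide by $K\beta$.
\end{proof}

\section{Proofs of Main Results}\label{ap:proofs}
Let $\psi$ be a purification of $\rho$. All operators act trivially on the purifying system. We repeatedly use that, for Hermitian $H,H'$ and $t\geq0$,
\begin{equation}\label{eq:duhamel}
\|e^{-\mathrm{i}tH}-e^{-\mathrm{i}tH'}\|\leq t\|H-H'\|.
\end{equation}
We first establish two lemmas on the outputs of probes. The coordinates of an output are not independent, and the following property serves as a substitute.

\begin{definition}[Regular Vector]
A random vector $\xi\in\{\pm1/\mu\}^K$ is \emph{$\mu$-regular} if $\E\big[\E[\xi_k\mid\xi_{-k}]^2\big]\leq1$ for every $k$.
\end{definition}

By conditional Jensen's inequality, a mixture of $\mu$-regular distributions is $\mu$-regular, and the mean of a regular vector lies in $[-1,1]^K$.

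\begin{lemma}[Output of a Probe]\label{lem:probe}
Let $\xi$ be the output of $\mathcal{P}(h,\mu)$.
\begin{enumerate}
\item[(a)] The vector $\xi$ is $\mu$-regular. Hence so is the output of every sampler of strength $\mu$.
\item[(b)] For every $k$, $|\E\xi_k-\E_g\phi_k(h+\mu g/2)|\leq\mu/2$.
\item[(c)] If $h=0$, then $|\E\xi_k-a_k|\leq\mu\sqrt K$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Label the computational basis of the pointers by the eigenvalues $g_k$ of $Z_k$. The state before the measurement is
\[
\Psi=2^{-K/2}\sum_g|g\rangle\otimes e^{-\mathrm{i}A(h+\mu g/2)}\psi .
\]
Fix $k$. Given $g_{-k}$, let $z^\pm$ be the value of $h+\mu g/2$ at $g_k=\pm1$, and put $H_\pm=A(z^\pm)$ and $U_\pm=e^{-\mathrm{i}H_\pm}$. Then $H_+-H_-=\mu A_k$, so $\|U_+-U_-\|\leq\mu$.

(a) Expand the $k$-th pointer as $\Psi=|+\rangle\Psi_0+|-\rangle\Psi_1$. Then
\[
\Psi_1=2^{-(K-1)/2}\sum_{g_{-k}}|g_{-k}\rangle\otimes\tfrac12(U_+-U_-)\psi,\qquad\text{so}\quad\|\Psi_1\|\leq\mu/2 .
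\]
Let $\Pi_o$ be the projector for an outcome $o$ of the other pointers, with probability $p(o)=\|\Pi_o\Psi\|^2$. The operator $Y_k$ has zero diagonal in the basis $|\pm\rangle$. Therefore
\[
p(o)\,\big|\E[\mu\xi_k\mid o]\big|=|\langle\Psi|Y_k\Pi_o|\Psi\rangle|\leq2\|\Pi_o\Psi_0\|\,\|\Pi_o\Psi_1\|\leq2\sqrt{p(o)}\,\|\Pi_o\Psi_1\| .
\]
Square, divide by $p(o)$, and sum over the outcomes of positive probability. This gives $\mu^2\,\E\big[\E[\xi_k\mid\xi_{-k}]^2\big]\leq4\|\Psi_1\|^2\leq\mu^2$.

(b) Let $V(t)=e^{\mathrm{i}tH_+}e^{-\mathrm{i}tH_-}$. Since $Y=-\mathrm{i}|0\rangle\langle1|+\mathrm{i}|1\rangle\langle0|$,
\[
\mu\,\E\xi_k=\langle\Psi|Y_k|\Psi\rangle=\E_{g_{-k}}\mathrm{Im}\,\langle\psi|V(1)|\psi\rangle .
\]
With $A_k^\pm(t)=e^{\mathrm{i}tH_\pm}A_ke^{-\mathrm{i}tH_\pm}$, we have $V'(t)=\mathrm{i}\mu A_k^+(t)V(t)=\mathrm{i}\mu V(t)A_k^-(t)$. Also $\|V(t)-I\|\leq\mu t$. For either sign it follows that
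\[
\Big\|V(1)-I-\mathrm{i}\mu\int_0^1A_k^\pm(t)\,dt\Big\|\leq\frac{\mu^2}{2}.
\]
Hence $|\mathrm{Im}\,\langle\psi|V(1)|\psi\rangle-\mu\phi_k(z^\pm)|\leq\mu^2/2$. Average over the sign and over $g_{-k}$, and divide by $\mu$.

(c) We have $\|(e^{-\mathrm{i}tA(z)}-I)\psi\|\leq t\|A(z)\psi\|$, so
\[
|\phi_k(z)-a_k|\leq\int_0^12t\|A(z)\psi\|\,dt=\|A(z)\psi\|.
\]
Moreover, $\E_g\|A(\mu g/2)\psi\|^2=\frac{\mu^2}{4}\sum_j\|A_j\psi\|^2\leq\mu^2K/4$. Together with (b), this gives $|\E\xi_k-a_k|\leq\mu\sqrt K/2+\mu/2\leq\mu\sqrt K$.
\end{proof}

\begin{lemma}[Stable Functions Do Not Overfit]\label{lem:overfit}
Let $g,\xi^{(1)},\ldots,\xi^{(r)}$ be independent, where $\xi^{(i)}$ is $\mu_i$-regular. For real $\alpha_0,\ldots,\alpha_r$, put
\[
w=\alpha_0g+\sum_{i=1}^r\alpha_i\big(\xi^{(i)}-\E\xi^{(i)}\big).
\]
Let $F:\mathbb{R}^K\to[-1,1]^K$ be such that each $F_k$ is $L$-Lipschitz in the $k$-th variable. Then
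\[
\E\langle w,F(w)\rangle\leq L\Big(\alpha_0^2+\sum_{i=1}^r\frac{\alpha_i^2}{\mu_i^2}\Big)+\Big(\sum_{i=1}^r\alpha_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Set $\xi^{(0)}=g$ and $\mu_0=1$. Fix $k$, and let $u_i=\E[\xi^{(i)}_k\mid\xi^{(i)}_{-k}]$, so that $u_0=0$. Then
\[
w_k=\sum_{i=0}^r\alpha_i\big(\xi_k^{(i)}-u_i\big)+\sum_{i=1}^r\alpha_i(u_i-\E u_i).
\]
For the $i$-th term of the first sum, condition on all entries of all vectors except $\xi_k^{(i)}$. This entry then has mean $u_i$ and variance at most $1/\mu_i^2$. It takes two values, so $F_k(w)$ is an affine function of it, with slope at most $L|\alpha_i|$ in absolute value. Thus
\[
\E\big[\alpha_i(\xi_k^{(i)}-u_i)F_k(w)\big]\leq L\alpha_i^2/\mu_i^2 .
\]
The terms of the second sum are independent and centered, and $\E u_i^2\leq1$ by regularity. The second moment of that sum is therefore at most $\sum_{i\geq1}\alpha_i^2$. Apply the Cauchy--Schwarz inequality with $|F_k|\leq1$, add the two bounds, and average over $k$.
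\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
The operator $A(z)$ commutes with the evolution that it generates. Hence $\sum_kz_k\phi_k(z)=\Tr(A(z)\rho)=\sum_kz_ka_k$, which is (a). By \eqref{eq:duhamel}, replacing $z$ by $z+\delta e_k$ changes the integrand of \eqref{eq:phi} by at most $2t|\delta|$. Integrating over $[0,1]$ gives (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:refine}}
\begin{proof}
The procedure uses $2Bn=\mathcal{O}(\gamma^{-3})$ copies. Write
\[
c=\mean(Q),\qquad x_t=\mean(P_t),\qquad b_t=\mean\big(\mathcal{P}(\tau\hat d_t,\mu)\big),\qquad d_t=c-x_t .
\]
The vectors $c$, $x_t$ and $b_t$ lie in $[-1,1]^K$. Let $\E_t$ denote expectation conditional on all outcomes before round $t$. These outcomes determine $P_t$, $x_t$ and $d_t$.

\emph{Step 1: the new probe is nearly unbiased along $d_t$.} We claim that
\begin{equation}\label{eq:oracle}
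\E_t\langle d_t,b_t-a\rangle\geq-2\gamma .
\end{equation}
Introduce an independent uniform sign vector $g$, include it in $\E_t$, and set
\[
w=\hat d_t-d_t+\frac{\mu}{2\tau}g,\qquad z=\tau(d_t+w)=\tau\hat d_t+\frac\mu2g .
\]
Lemma \ref{lem:probe}(b) and $\rms{d_t}\leq2$ give $\E_t\langle d_t,b_t-a\rangle\geq\E_t\langle d_t,\phi(z)-a\rangle-\mu$. By Lemma \ref{lem:stable}(a), $\langle d_t+w,\phi(z)-a\rangle=0$. Since $\E_tw=0$, we obtain
\begin{equation}\label{eq:reduce}
\E_t\langle d_t,b_t-a\rangle\geq-\E_t\langle w,\phi(z)\rangle-\mu .
\end{equation}

The vector $w$ has the form required by Lemma \ref{lem:overfit}. It contains $2B$ independent regular vectors of strength at least $\nu$, with coefficients $\pm1/B$, and $\alpha_0=\mu/(2\tau)=1/(\nu\sqrt B)$. For every $F$ as in that lemma,
\begin{equation}\label{eq:gap}
\E_t\langle w,F(w)\rangle\leq\frac{3L}{B\nu^2}+\sqrt{\frac2B}.
\end{equation}

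Suppose first that $\mu\leq2\nu$. By Lemma \ref{lem:stable}(b), we may take $F(w)=\phi(\tau(d_t+w))$ and $L=\tau$. Then
\[
\E_t\langle w,\phi(z)\rangle\leq\frac{3\mu}{2\nu\sqrt B}+\sqrt{\frac2B}\leq\frac{5}{\sqrt B}.
\]

Suppose instead that $\nu^2\geq N/K$. By \eqref{eq:phi}, $\phi(z)$ is the vector of expectation values of a time-averaged state. Apply Lemma \ref{lem:gibbs} to that state with $\beta=\nu^2\sqrt{B/3}$, and then \eqref{eq:gap} with $F=G$ and $L=\beta$. This yields
\[
\E_t\langle w,\phi(z)\rangle\leq\frac{3\beta}{B\nu^2}+\sqrt{\frac2B}+\frac{\nu^2}{\beta}=\frac{2\sqrt3+\sqrt2}{\sqrt B}\leq\frac5{\sqrt B}.
\]
In both cases \eqref{eq:oracle} follows from \eqref{eq:reduce}, because $5/\sqrt B\leq\gamma$ and $\mu\leq\gamma$.

\emph{Step 2: the mixture is nearly as close to $a$ as $c$ is.} Let $\lambda_t=2/(t+1)$ and $D_t=\E\rms{d_t}^2$. We have $d_{t+1}=d_t-\lambda_t(b_t-x_t)$ and $\rms{b_t-x_t}\leq2$. By \eqref{eq:oracle},
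\[
D_{t+1}\leq D_t-2\lambda_t\E\langle d_t,a-x_t\rangle+4\lambda_t\gamma+4\lambda_t^2 .
\]
Substitute the identity
\[
2\langle d_t,a-x_t\rangle=\rms{d_t}^2+\rms{x_t-a}^2-\rms{c-a}^2
\]
and multiply by $t(t+1)/2$. The result is
\[
\frac{t(t+1)}2D_{t+1}\leq\frac{(t-1)t}2D_t-t\Big(\E\rms{x_t-a}^2-\rms{c-a}^2-4\gamma\Big)+8 .
\]
Sum over $t=1,\ldots,n$ and use $D_{n+1}\geq0$ to get
\[
\sum_{t=1}^n\frac{2t}{n(n+1)}\,\E\rms{x_t-a}^2\leq\rms{c-a}^2+4\gamma+\frac{16}{n+1}\leq\rms{c-a}^2+8\gamma .
\]
Since $\mean(Q')=\sum_t\frac{2t}{n(n+1)}x_t$, convexity of the squared norm proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{The learner.} Set
\[
J=1+\Big\lceil\log_2\frac{2\sqrt{\min\{K,N\}}}{\varepsilon}\Big\rceil,\qquad\gamma=\frac{\varepsilon^2}{36J},
\]
and define the strengths
\[
\mu_j=\min\Big\{\gamma,\frac{2^j\varepsilon}{2\sqrt K}\Big\}\quad(0\leq j<J),\qquad\mu_J=\gamma .
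\]
Let $Q_0=\mathcal{P}(0,\mu_0)$ and $Q_j=\mathrm{Refine}_\gamma(Q_{j-1},\mu_j)$ for $j=1,\ldots,J$. Run $Q_J$ on $\lceil\gamma^{-3}\rceil$ fresh copies, average the outputs, and clip each coordinate to $[-1,1]$. Call the result $\hat a$.

Samplers are stored as classical lists of fields and probabilities, so this is a single-copy learner. It uses $m=\mathcal{O}(J\gamma^{-3})=\mathcal{O}(J^4\varepsilon^{-6})$ copies.

\emph{Accuracy.} We check that Lemma \ref{lem:refine} applies at every step. For $j<J$ we have $\mu_{j-1}\leq\mu_j\leq2\mu_{j-1}$. The same holds for $j=J$ if $\mu_{J-1}=\gamma$. Otherwise
\[
1>\gamma>\mu_{J-1}=\frac{2^{J-1}\varepsilon}{2\sqrt K}\geq\sqrt{\frac{\min\{K,N\}}{K}},
\]
which forces $N<K$ and $\mu_{J-1}^2\geq N/K$.

Lemma \ref{lem:probe}(c) gives $\rms{\mean(Q_0)-a}^2\leq\varepsilon^2/4$. Applying Lemma \ref{lem:refine} conditionally at each step,
\[
\E\rms{\mean(Q_J)-a}^2\leq\varepsilon^2/4+8J\gamma .
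\]
Given $Q_J$, each coordinate of the final average has variance at most $\gamma^{-2}\cdot\gamma^3=\gamma$. Clipping does not increase the error. With exact probes we therefore have
\[
\E\rms{\hat a-a}^2\leq\varepsilon^2/4+9J\gamma=\varepsilon^2/2 .
\]

\emph{Running time.} Every field used by the learner satisfies
\[
|h_k|\leq\tau\Big(\frac1\nu+\frac1\mu\Big)\leq\mu\sqrt B\leq\gamma\sqrt B\leq6 .
\]
The Hamiltonian of a probe is thus a combination of the $2K$ unitaries $I\otimes A_k$ and $Z_k\otimes A_k$, with total weight at most $7K$. By Lemma \ref{lem:sim}, the probe can be implemented to error $\varepsilon^2/(8m)$ with $\widetilde{\mathcal{O}}(K)$ controlled uses of
\begin{equation}\label{eq:select}
\sum_k|k\rangle\langle k|\otimes A_k
\end{equation}
and $\widetilde{\mathcal{O}}(K^2)$ further gates. Under Assumption \ref{ass:circuit}, the operator \eqref{eq:select} costs $\widetilde{\mathcal{O}}(KS)$ gates.

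These approximations change the law of the whole transcript by at most $\varepsilon^2/8$ in total variation. Since $\rms{\hat a-a}^2\leq4$, they add at most $\varepsilon^2/2$ to the expected error. The classical work consists of averaging outputs, sampling from lists of $\mathcal{O}(1/\gamma)$ fields, and writing down the circuits, all in polynomial time.
\end{proof}

\subsection{Proof of Corollary \ref{cor:train}}
\begin{proof}
(a) Suppose that $\theta_k$ belongs to $U_i$. Define
\[
O_k^\pm=U_i(\theta\pm\tfrac\pi2e_k)^\dagger\,O\,U_i(\theta\pm\tfrac\pi2e_k),\qquad A_k=|0\rangle\langle0|\otimes O_k^+-|1\rangle\langle1|\otimes O_k^- .
\]
Each $A_k$ is a Hermitian unitary. The parameter-shift rule gives
\[
\Tr\big(A_k(|+\rangle\langle+|\otimes\rho)\big)=W\,\partial_kf_\theta(\rho),
\]
so the first claim follows from Theorem \ref{thm:main}.

For the second claim, store the label in a qubit with $Z$-eigenvalue $y$. Independent examples then provide independent copies of
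\[
\omega=\E_{\mathcal{D}}\big[|y\rangle\langle y|\otimes|+\rangle\langle+|\otimes\rho(x)\big],
\]
and $\Tr((Z\otimes A_k)\omega)=-2W\,\partial_kR_{\mathcal{D}}(\theta)$. Theorem \ref{thm:main} gives expected squared Euclidean error at most $\varepsilon^2K/(4W^2)=\varepsilon^2\kappa/2$.

In both cases, \eqref{eq:select} is implemented by one forward and one backward pass through the network. The index register controls which circuit runs and which rotation is shifted. This costs $\widetilde{\mathcal{O}}(K_g)$ gates, so a probe costs $\widetilde{\mathcal{O}}(KK_g)$.

(b) Applying the parameter-shift rule once or twice bounds every first and second partial derivative of $R_{\mathcal{D}}$ by $1/(2W)$. The Hessian is block diagonal with blocks of size $K/W$. Hence $R_{\mathcal{D}}$ is $\kappa$-smooth and $\sqrt{\kappa/2}$-Lipschitz in $\|\cdot\|_2$. Smoothness and $\eta\leq1/\kappa$ imply
\[
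R_{\mathcal{D}}(\theta_{t+1})\leq R_{\mathcal{D}}(\theta_t)-\frac\eta2\|\nabla R_{\mathcal{D}}(\theta_t)\|_2^2+\frac\eta2\|\hat v_t-\nabla R_{\mathcal{D}}(\theta_t)\|_2^2 .
\]
Summing over $t$ and using (a) and $0\leq R_{\mathcal{D}}\leq1$ proves the first bound.

Finally, $\delta_t=\E\|\theta_t-\theta_t^*\|_2$ satisfies $\delta_0=0$ and $\delta_{t+1}\leq(1+\eta\kappa)\delta_t+\eta\varepsilon\sqrt{\kappa/2}$. Thus $\delta_T\leq\varepsilon(1+\eta\kappa)^T/\sqrt{2\kappa}$. Dividing by $\sqrt K$ gives the second bound, and multiplying by $\sqrt{\kappa/2}$ gives the third.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
(a) Let $\mathcal{B}=\{x\in\mathbb{R}^K:\rms{x}\leq1\}$. Consider a measurement with finitely many effects $M_o$ and labels $x_o\in\mathcal{B}$, and put $C_k=\sum_ox_{o,k}M_o$. The tuples $C$ obtained in this way form a convex set $\mathcal{J}$. If the measurement outputs $\zeta=\lambda x_o$, then $\rms{\zeta}\leq\lambda$ and $\E\zeta_k=\lambda\Tr(C_k\rho)$.

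Let $\mathcal{T}$ be the convex hull of the tuples $(x_k\rho)_k$, with $x\in\mathcal{B}$ and $\rho$ a state. This set is compact, and
\[
\max_\rho\rms{a-\E\zeta}=\max_{T\in\mathcal{T}}\Phi(C,T),\qquad\Phi(C,T)=\frac1K\sum_k\Tr\big(T_k(A_k-\lambda C_k)\big).
\]
Fix $T\in\mathcal{T}$ and write $T_k=\sum_op_ox_{o,k}\rho_o$ with positive probabilities $p_o$. Let $\sigma=\sum_op_o\rho_o$, and take its inverse powers on its support. Use the pretty good measurement $M_o=p_o\sigma^{-1/2}\rho_o\sigma^{-1/2}$ with labels $x_o$, completed by the projector onto $\ker\sigma$ with label $0$. It has $C_k=\sigma^{-1/2}T_k\sigma^{-1/2}$. Put
\[
s^2=\frac1K\sum_k\Tr(T_kC_k)=\frac1K\sum_k\|\sigma^{-1/4}T_k\sigma^{-1/4}\|_{\mathrm{HS}}^2,
\]
where $s\geq0$ and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. H\"older's inequality gives $\|\sigma^{1/4}A_k\sigma^{1/4}\|_{\mathrm{HS}}\leq1$, so $\frac1K\sum_k\Tr(T_kA_k)\leq s$ by Cauchy--Schwarz. Hence
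\[
\Phi(C,T)\leq s-\lambda s^2\leq\frac1{4\lambda}.
\]
By Lemma \ref{lem:minimax}, $\inf_C\max_T\Phi\leq1/(4\lambda)$, so some measurement has bias at most $1/(2\lambda)$ on every state. The average of $m$ outputs has mean squared error at most $1/(4\lambda^2)+\lambda^2/m$, which equals $1/\sqrt m$ at $\lambda^2=\sqrt m/2$.

(b) Let $q=\lceil2\sqrt m\rceil\leq3\sqrt m$ and $\delta=1/(2\sqrt q)$. The Pauli strings $\Gamma_j=Z_1\cdots Z_{j-1}X_j$, for $j\leq q$, anticommute pairwise, so $\|\sum_ju_j\Gamma_j\|=\|u\|_2$ for real $u$. Let the list consist of these strings, each repeated at least $\lfloor K/q\rfloor\geq K/(2q)$ times. For $s\in\{\pm1\}^q$, define the state
\[
\rho_s=2^{-N}\Big(I+\delta\sum_js_j\Gamma_j\Big),\qquad\text{for which}\quad\Tr(\Gamma_j\rho_s)=\delta s_j .
\]
Let $s^j$ denote $s$ with its $j$-th sign reversed.

Consider any measurement with nonzero effects $M_o$. Put $\pi_o=2^{-N}\Tr M_o$ and $v_{o,j}=\Tr(M_o\Gamma_j)/\Tr M_o$. Then $\sum_o\pi_o=1$ and $\|v_o\|_2\leq1$. The outcome probabilities are $p_s(o)=\pi_o(1+\delta\sum_js_jv_{o,j})\geq\pi_o/2$. Bounding relative entropy by the $\chi^2$-divergence,
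\[
\sum_{j=1}^q\mathrm{KL}(p_s\,\|\,p_{s^j})\leq\sum_o\sum_j\frac{(2\delta\pi_ov_{o,j})^2}{\pi_o/2}\leq8\delta^2=\frac2q .
\]
Let $\mathbb{P}_s$ be the law of the learner's transcript. The chain rule gives $\sum_j\mathrm{KL}(\mathbb{P}_s\,\|\,\mathbb{P}_{s^j})\leq2m/q$. By Pinsker's and Jensen's inequalities,
\[
\frac1q\sum_j\mathrm{TV}(\mathbb{P}_s,\mathbb{P}_{s^j})\leq\frac{\sqrt m}{q}\leq\frac12 .
\]
For uniform $s$, any guess of $s$ therefore has at least $q/4$ wrong signs in expectation.

Let $\tilde a_j$ be the average of the estimates for the repetitions of $\Gamma_j$, and guess $s_j$ by its sign. A wrong guess implies $|\tilde a_j-\delta s_j|\geq\delta$. By convexity,
\[
\E\rms{\hat a-a}^2\geq\frac1{2q}\sum_j\E(\tilde a_j-\delta s_j)^2\geq\frac{\delta^2}{8}=\frac1{32q}\geq\frac1{96\sqrt m}.
\]

To realize $a$ as a gradient, add one qubit in the state $|0\rangle$ and take $W=1$, $O=X\otimes I$ and $U(\theta)=\prod_ke^{-\mathrm{i}\theta_kY\otimes A_k/2}$. Each factor is a single-qubit Pauli rotation conjugated by fixed Clifford gates. At $\theta=0$, the $k$-th partial derivative is $\Tr((Z\otimes A_k)(|0\rangle\langle0|\otimes\rho))=a_k$.
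\end{proof}

\end{document}
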